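# Critical Characters Are the Worst Case: An Exact Certificate for SmoothLLM over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(k,\varepsilon)$-unstable certificate for SmoothLLM uses a fitted decay curve, which is explained by supposing that a jailbreak depends on a few critical characters. We ask whether another mechanism could make equally rare jailbreaks harder to destroy. Over a large alphabet, none can. Suppose that at most a $v^{-r}$ fraction of the length-$n$ suffixes over $v$ letters are jailbreaks, where $r$ is at most a small constant times $v$. We prove that a uniformly random jailbreak survives $k\le(n-r)/2$ swaps with probability at most $\binom{n-r}{k}/\binom nk$, and survives a patch of length $k\le n-r$ with probability at most $1-r/(n-k+1)$. Both bounds are attained, and only by sets defined by $r$ critical characters. The swap bound fails once $r\ge8v$, so the linear threshold is sharp. The proof rests on a structure theorem for nearly low-degree functions of small support, with a constant that does not depend on the degree.

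## 1 Introduction

SmoothLLM [1] defends a large language model (LLM) by editing several copies of a prompt at random and taking a vote. Its guarantee assumes that adversarial suffixes are fragile. Kumarappan and Mehrotra [2] weaken this assumption to $(k,\varepsilon)$-instability, and estimate $\varepsilon$ by fitting the attack success rate (ASR) to a curve $ae^{-bk}+c$. They explain the curve with a simple model: some characters are *critical*, and the attack survives if no edit touches them.

A certificate should rest on a conservative model, and it is not obvious that this one is. A jailbreak might tolerate an error in any position, or have many overlapping triggers, or be repaired by a second edit. Such redundancy also makes jailbreaks more numerous, so the fair comparison holds their number fixed.

**Among all LLMs whose jailbreaks are equally rare, is the critical-character model the hardest to defend?**

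We show that it is, exactly and uniquely, provided the number of critical characters is at most a small constant times the alphabet size. The result holds at every suffix length and for a class of perturbations that includes swaps and patches. For swaps we also show that the answer becomes negative beyond a larger constant times the alphabet size. In the first regime, rarity alone forces exponential decay under swaps but only linear decay under patches. This is consistent with the slower patch curves measured in [2].

## 2 Related work

The certificates in [1, 2] take instability as a hypothesis, and Pratap et al. [3] document its failure for semantic attacks. Our question is isoperimetric. For a single swap it is answered by the theorems of Harper [4] and Lindsey [5]. For pairs within a larger distance in the binary cube, subcubes are optimal at density $1/2$ by Kahn, Kalai and Linial [6], and at density $1/4$ by Yu [7]. Kirshner and Samorodnitsky [8] show that Hamming spheres are nearly optimal at exponentially small densities. The analogous worst case among *linear* codes is classical (see [9]), and a binary eigenvalue version is studied in [10]. For general alphabets, the closest bound we know follows from the optimal hypercontractive inequality of Oleszkiewicz and Wolff [11–13] (Remark 2). It gives neither the exact maximum nor the maximizers. Our threshold parallels the condition $v\ge r+1$ in the Erdős–Ko–Rado theorem for sequences [14, 15].

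Our structure theorem follows the line of Friedgut, Kalai and Naor [16], Kindler and Safra [17], and Dinur, Filmus and Harsha [18]. The higher-degree results there cover all densities, with constants that depend on the degree. We treat real functions at the smallest possible support and obtain an absolute constant. Lowering the degree by discrete derivatives goes back to Nisan and Szegedy [19]. Deducing an exact result from stability and a local comparison is a standard strategy (see, e.g., [20]).

## 3 Methodology

### 3.1 Preliminaries: jailbreak sets and perturbation laws

Fix an LLM, a goal $G$, a jailbreak classifier $\mathrm{JB}$, and an alphabet $\mathcal A$ of size $v\ge3$. Write $w=v-1$, and let $\mu$ be the uniform probability measure on $\mathcal A^n$. The *jailbreak set*, assumed nonempty, is
$$J=\{S\in\mathcal A^n:\mathrm{JB}(\mathrm{LLM}([G;S]))=1\}.$$

**Definition 1 (Perturbation law).** A perturbation law draws a random set $I\subseteq[n]$, independently of $S$. It then replaces each character in $I$ by an independent, uniformly random *different* character, producing $S'$. In a *$k$-swap*, $I$ is a uniform $k$-subset. In a *$k$-patch*, $I$ is uniform among the $n-k+1$ intervals of length $k$.

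Put $(\Phi f)(S)=\mathbb E f(S')$, so that $p(S)=\Phi1_J(S)$ is the probability that $S$ survives. Define
$$\mathrm{ASR}(J)=\mathbb E_{S\in J}\,p(S),\qquad \mathrm{ASR}_2(J)=\big(\mathbb E_{S\in J}\,p(S)^2\big)^{1/2}.$$
Let $\Lambda(J)$ be the largest eigenvalue of the $J\times J$ submatrix of $\Phi$. This matrix is symmetric with nonnegative entries, so $\Lambda(J)$ is its operator norm. Hence
$$\mathrm{ASR}(J)\le\mathrm{ASR}_2(J)\le\Lambda(J).\tag{1}$$

**Definition 2 (Critical-character model).** A *subcube* with *critical set* $R\subseteq[n]$ is the set of all strings having prescribed characters on $R$. Its *codimension* is $|R|$.

A subcube has measure $v^{-|R|}$, and all three quantities in (1) equal
$$h(R)=\Pr[I\cap R=\emptyset].$$
The best survival probability with $t$ critical characters is therefore $H_t=\max_{|R|=t}h(R)$.

We use the orthogonal (Efron–Stein) decomposition $f=\sum_{T\subseteq[n]}f_T$ in $L^2(\mu)$. Here $f_T=\prod_{i\in T}(1-E_i)\prod_{i\notin T}E_i\,f$, and $E_i$ averages over coordinate $i$. We write $f^{>d}=\sum_{|T|>d}f_T$, and similarly $f^{\le d}$ and $f^{=d}$. A function has *degree at most $d$* if $f^{>d}=0$. Unmarked norms are $L^2$ norms.

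### 3.2 Threat model

The set $J$ is arbitrary, subject only to $\mu(J)\le v^{-r}$ for an integer $r\ge1$. As in the experiments of [2], the suffix is perturbed and the goal is held fixed.

Rarity does not prevent one exceptional suffix from being surrounded by jailbreaks, so our guarantees concern averages over $J$. They extend to attacks that are not too concentrated. If an attack outputs each element of $J$ with probability at most $L/|J|$, then Cauchy–Schwarz bounds its survival probability by $\sqrt L\,\mathrm{ASR}_2(J)$.

### 3.3 The exact worst case

We need a mild condition saying that an additional critical character has a noticeable cost.

**Definition 3 (Regular law).** Let $1\le r<n$ and $K\ge2$. A perturbation law is *$(r,K)$-regular* if $\gamma:=H_r-H_{r+1}>0$ and
$$H_{r-j}-H_r\le K^j\gamma\qquad(1\le j\le r).$$

**Proposition 1 (Critical characters are the worst case).** *There is an absolute constant $c_0>0$ with the following property. If the law is $(r,K)$-regular, $Kr\le c_0v$, and $\mu(J)\le v^{-r}$, then*
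$$\mathrm{ASR}(J)\le\mathrm{ASR}_2(J)\le\Lambda(J)\le H_r.$$
*Any one of the three quantities equals $H_r$ if and only if $J$ is a subcube whose critical set $R$ satisfies $|R|=r$ and $h(R)=H_r$.*

*Proof Sketch.* A function supported on $J$ has little weight below degree $r$, and regularity penalizes weight above degree $r$. An eigenfunction with eigenvalue at least $H_r$ is therefore nearly of degree $r$. By Proposition 4 below, it is close to a multiple of a subcube indicator. A local expansion shows that any remaining deviation lowers the eigenvalue. Appendix C gives the full proof. ∎

**Proposition 2 (Exact bound for swaps).** *Let $3r\le c_0v$, $1\le k\le(n-r)/2$, and $\mu(J)\le v^{-r}$. Under a $k$-swap,*
$$\Lambda(J)\le s_k:=\binom{n-r}{k}\Big/\binom nk,$$
*with equality exactly for subcubes of codimension $r$. In particular, $\mathrm{ASR}(J)\le e^{-rk/n}$.*

*Proof.* Here $h(R)=\binom{n-|R|}{k}/\binom nk$, so $H_{t-1}-H_t=\binom{n-t}{k-1}/\binom nk$. This is positive for $t\le r+1$. For $t\le r$, its ratio to the next difference is $(n-t)/(n-t-k+1)\le2$. Thus
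$$H_{r-j}-H_r\le(2+\dots+2^j)\gamma\le3^j\gamma,$$
and Proposition 1 applies with $K=3$. Finally, $s_k\le(1-r/n)^k$. ∎

In coding terms, among all $v$-ary codes of size $v^{n-r}$, subcubes maximize the number of pairs at each distance $k\le(n-r)/2$ simultaneously.

**Proposition 3 (Exact bound for patches).** *Let $2r\le c_0v$, $2\le k\le n-r$, and $\mu(J)\le v^{-r}$. Under a $k$-patch,*
$$\Lambda(J)\le1-\frac r{n-k+1},$$
*with equality exactly for subcubes of codimension $r$ whose noncritical positions form an interval.*

*Proof.* Put $W=n-k+1$. The union of $\ell\ge1$ distinct patches has at least $\ell+k-1$ positions, with equality only if their starting points are consecutive. So at most $W-t$ patches avoid a set of size $t\le W$. This number is attained when the complement of the set is an interval, and for $t<W$ only then. Hence $H_t=1-t/W$ for $t\le W$. Since $r+1\le W$, the law is $(r,2)$-regular. ∎

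**Remark 1 (Some regularity is necessary).** If $I=[n]$ always, then $H_r=0$. Yet a set of two strings that differ everywhere has positive ASR.

### 3.4 The structure of nearly extremal jailbreaks

The main ingredient of Proposition 1 does not mention perturbations.

**Proposition 4 (Stability independent of the degree).** *There are absolute constants $c_1,B>0$ with the following property. Let $1\le r\le c_1v$, and let $f:\mathcal A^n\to\mathbb R$ be nonzero with $\mu(\operatorname{supp}f)\le v^{-r}$. Then there is a subcube $C$ of codimension $r$ such that*
$$\|f-\kappa1_C\|^2\le B\,\|f^{>r}\|^2,$$
*where $\kappa$ is the mean of $f$ on $C$.*

*Proof Sketch.* We find the critical characters one at a time. An uncertainty principle, applied to a discrete derivative of $f$, identifies a position and a letter that retain a constant share of the support. A second application shows that they retain almost all of the norm of $f$. This second step always refers to the original function, so errors do not accumulate over the $r$ rounds. Appendix B gives the full proof. ∎

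### 3.5 Sensitivity to the alphabet size

With too many critical characters, redundancy becomes worthwhile.

**Proposition 5 (The linear threshold is sharp).** *Let $v\ge7$, $r\ge8v$, and $\ell=\lfloor r/(8v)\rfloor$. There are sets $J_n\subseteq\mathcal A^n$ with $\mu(J_n)\le v^{-r}$ such that, under a $k$-swap with $k=\lfloor n/3\rfloor$,*
$$\liminf_{n\to\infty}\ \mathrm{ASR}(J_n)/s_k\ge(28/27)^\ell>1.$$

*Proof.* Let $m=8v$. Call a block of $m$ characters *valid* if it differs from a fixed word in at most one position. There are $1+mw\le v^3$ valid blocks. Let $J_n$ require $\ell$ disjoint valid blocks and $r-\ell(m-3)$ further prescribed characters. Then $\mu(J_n)\le v^{-r}$.

As $n\to\infty$, the constrained positions are changed independently with probability $1/3$. An error-free block stays valid with probability $(2/3)^m(1+m/2)$. A block with one error stays valid if nothing changes, if only the erroneous position changes, or if that position is repaired and one other changes. The total probability is
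$$(2/3)^m\Big(1+\frac12+\frac{m-1}{4w}\Big).$$
Both probabilities are at least $\frac72(2/3)^m$. The limiting ASR is thus at least $(7/2)^\ell(2/3)^{r+3\ell}=(28/27)^\ell(2/3)^r$, whereas $s_k\to(2/3)^r$. ∎

### 3.6 Instantiating the $(k,\varepsilon)$-unstable framework

Following [2], a suffix $S$ is $(k,\varepsilon)$-unstable if $\Pr[S'\in J\mid d_H(S,S')\ge k]\le\varepsilon$, where $d_H$ is Hamming distance. Its defense success probability $\mathrm{DSP}(S)$ is the probability that at least $\lceil N/2\rceil$ of $N$ independent perturbed copies lie outside $J$.

**Proposition 6 (A certificate from rarity).**

1. *Let $3r\le c_0v$, $\mu(J)\le v^{-r}$, and $1\le k\le M\le(n-r)/2$. Suppose that a uniform set of $M$ positions is resampled uniformly from all of $\mathcal A$, as in SmoothLLM. Then all but an $(s_k/\varepsilon)^2$ fraction of $J$ is $(k,\varepsilon)$-unstable.*
2. *For every perturbation law and every $N\ge2$, we have $\mathbb E_{S\in J}\,\mathrm{DSP}(S)\ge1-4\,\mathrm{ASR}_2(J)^2$. Under the hypotheses of Proposition 1, this is at least $1-4H_r^2$.*

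*Proof.* Conditioned on $d_H(S,S')=i$, resampling is an $i$-swap, and the law of this distance does not depend on $S$. The conditional survival probability is therefore a fixed convex combination of the $i$-swap survival probabilities for $k\le i\le M$. By Proposition 2, its root mean square on $J$ is at most $s_k$. Markov's inequality gives part 1.

The defense fails only if at least $t=\lfloor N/2\rfloor+1$ copies survive. Applying Markov's inequality to the number of surviving pairs bounds this probability by $\binom N2p(S)^2/\binom t2\le4p(S)^2$. Averaging over $J$ gives part 2. ∎

**Remark 2 (Small alphabets).** Known hypercontractivity gives an explicit but inexact substitute for every $v\ge3$. Under a $k$-swap, the eigenvalue of $\Phi$ on $f_T$ is at most $\mathbb E\,w^{-|I\cap T|}$ (see Appendix C). By Hoeffding's comparison of sampling with and without replacement, this is at most $\rho^{|T|}$, where $\rho=1-\frac kn(1-\frac1w)$. Lemma 1 then gives
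$$\Lambda(J)\le\Big(1-\frac{(w-1)(1-\rho)}{w+\rho}\Big)^r\le e^{-(1-3/v)rk/n}.$$
This bound can replace $s_k$ in Proposition 6, with no restriction on $r/v$.

## 4 Conclusion and future work

The critical-character model was proposed to explain a fitted curve. Over large alphabets it is the unique worst case at each density $v^{-r}$, for swaps and patches alike. For swaps, this holds uniformly in $n$ and $k\le(n-r)/2$ up to $r$ of order $v$, and no further.

The result has limitations. The constant $c_0$ is effective but very small, so the exact theorem does not reach practical alphabets such as $v=100$. There we have only Remark 2, with exponent $0.97\,rk/n$. The density of $J$ is an assumption that we have not measured on any model, and an adaptive attacker may seek out the exceptional stable suffixes. It would be useful to find the true threshold constant, and to decide whether the patch bound on $\mathrm{ASR}(J)$ needs any restriction on $r$.

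## A Two estimates for functions of small support

The one substantial outside result we use is the following hypercontractive inequality [11–13]. For $v\ge3$, $1<p<2$, and every $f:\mathcal A^n\to\mathbb R$,
$$\sum_T\rho^{|T|}\|f_T\|^2\le\|f\|_p^2,\qquad\text{where }\rho=\frac{\sinh((1-1/p)\ln w)}{\sinh((1/p)\ln w)}.\tag{2}$$

**Lemma 1.** *Let $0<\rho<1$, $L\ge1$, and $\mu(\operatorname{supp}f)\le Lv^{-r}$. Then*
$$\sum_T\rho^{|T|}\|f_T\|^2\le L\Big(\frac{1+\rho w}{w+\rho}\Big)^r\|f\|^2.$$

*Proof.* Put $\vartheta=2/p-1$. The relation in (2) is equivalent to $w^{-\vartheta}=(1+\rho w)/(w+\rho)$, which has a solution $\vartheta\in(0,1)$. Hölder's inequality gives $\|f\|_p^2\le(Lv^{-r})^\vartheta\|f\|^2\le Lw^{-r\vartheta}\|f\|^2$. ∎

At fixed $\rho$, shrinking the support by a constant factor gains only $O(1/\ln v)$ in this argument. Reaching the linear threshold requires a constant gain, which the next lemma supplies.

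**Lemma 2 (Uncertainty principle).** *There is an absolute constant $c_2>0$ with the following property. If $d\ge0$ is an integer, $d+1\le c_2v$, and $\mu(\operatorname{supp}f)\le\frac34v^{-d}$, then $\|f\|\le15\|f^{>d}\|$.*

*Proof.* By taking $c_2$ small, we may assume that $v$ is large. Define $\theta$ by $v^\theta=9/5$, and put $\lambda=\frac12+\frac5v$. Then
$$\theta\le\tfrac1{200},\qquad 0.9\le\lambda v^\theta\le0.95,\qquad\lambda\sqrt v\ge20.\tag{3}$$
For $x>0$ let
$$F(x)=\frac{19x^\theta+\sqrt x}{20},\qquad\Gamma(x)=\min_{j\in\mathbb Z}\lambda^jF(v^jx),$$
and set $\Gamma(0)=0$. By (3), the minimum is attained and $\Gamma(1)=1$. Moreover, $\Gamma(vx)=\Gamma(x)/\lambda$, and $\Gamma(x)/x^\theta$ is nondecreasing.

Let $Q(f)=\sum_T2^{-|T|}\|f_T\|^2$. We claim that every $f$ satisfies
$$Q(f)\le\Gamma(\mu(\operatorname{supp}f))\,\|f\|^2.\tag{4}$$
The lemma follows from (4), because for small $c_2$,
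$$\|f^{\le d}\|^2\le2^dQ(f)\le(2\lambda)^dF(\tfrac34)\|f\|^2\le e^{10d/v}\big(1-\tfrac1{160}\big)\|f\|^2\le\big(1-\tfrac1{225}\big)\|f\|^2.$$

**Reduction to one coordinate.** We prove (4) by induction on $n$. The case $n=0$ is $\Gamma(1)=1$. For $n\ge1$, let $\delta=\mu(\operatorname{supp}f)>0$, and let $f_a$ be the restriction of $f$ to $x_n=a$. Write the measure of its support as $\delta y_a$, so that $0\le y_a\le v$ and $\mathbb E_ay_a=1$.

Put $\omega(y)=\Gamma(\delta y)/\Gamma(\delta)$. The properties of $\Gamma$ give
$$\omega(y)\le y^\theta\quad(y\le1),\qquad\omega(y)\le\frac{(y/v)^\theta}{\lambda}<2\quad(y\le v).\tag{5}$$
In particular, $\omega(y)\le2\sqrt{5/9}<3/2$ for $y\le\sqrt v$.

Let $\omega_a=\omega(y_a)$ and $z_a=\|f_a\|$. We have $Q(f)=\frac12\mathbb E_aQ(f_a)+\frac12Q(\mathbb E_af_a)$, and $\sqrt Q$ is a norm. The induction hypothesis therefore gives
$$Q(f)\le\frac{\Gamma(\delta)}2\Big(\mathbb E_a[\omega_az_a^2]+\big(\mathbb E_a[\sqrt{\omega_a}\,z_a]\big)^2\Big).$$
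By Cauchy–Schwarz, the last square is at most $\mathbb E_a\big[\frac{\omega_a}{2-\omega_a}\big]\,\mathbb E_a[(2-\omega_a)z_a^2]$. Since $\mathbb E_az_a^2=\|f\|^2$, it suffices to prove
$$\mathbb E_a\,\frac{\omega_a}{2-\omega_a}\le1.\tag{6}$$

**Case 1: some $y_a$ exceeds $v-\sqrt v$.** By (5), this letter contributes at most $\frac1{v(2\lambda-1)}=\frac1{10}$ to (6). The other values $y_b$ sum to less than $\sqrt v$. At most $v^{3/4}$ of them exceed $v^{-1/4}$, and these have $\omega_b\le3/2$. The rest have $\omega_b\le(5/9)^{1/4}<0.9$. The left side of (6) is thus at most $\frac1{10}+3v^{-1/4}+\frac9{11}$, which is less than $1$ for large $v$.

**Case 2: every $y_a$ is at most $v-\sqrt v$.** Let $j$ attain the minimum defining $\Gamma(\delta)$. Put $x=v^j\delta$, $\alpha=19x^\theta/20$, and $\beta=\sqrt x/20$. Comparing $j$ with $j-1$ and using (3) gives $\alpha+\beta\le\frac{10}9\alpha+\frac1{20}\beta$, so $\beta\le\alpha/8$. Consequently
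$$s:=\frac{\theta\alpha+\beta/2}{\alpha+\beta}\in\big[\theta,\tfrac1{16}\big].$$
Since $y^\theta\le1+2\theta(\sqrt y-1)$, we obtain
$$\omega(y)\le\frac{\alpha y^\theta+\beta\sqrt y}{\alpha+\beta}\le1+2s(\sqrt y-1).\tag{7}$$
We now check that $\Pi(y):=(2-\omega(y))(1+s(y-1))$ is at least $1$ for $0\le y\le v-\sqrt v$.

- If $2s(\sqrt y+1)\le1$, then (7) gives $\Pi(y)\ge1+s(\sqrt y-1)^2\big(1-2s(\sqrt y+1)\big)\ge1$.
- If $2s(\sqrt y+1)>1$ and $y\le\sqrt v$, then $\sqrt y>7$, so $s(y-1)>3$. Also $2-\omega(y)\ge1/2$, so $\Pi(y)\ge2$.
- If $\sqrt v<y\le v-\sqrt v$, then (5) gives $2-\omega(y)\ge2\theta(1-y/v)$, while $1+s(y-1)\ge\theta y$. Hence $\Pi(y)\ge2\theta^2(\sqrt v-1)\ge1$ for large $v$.

It follows that $\mathbb E_a\frac1{2-\omega_a}\le\mathbb E_a[1+s(y_a-1)]=1$, which is equivalent to (6). ∎

## B Full proof of Proposition 4

We first show that restricting to a subcube nearly preserves low degree.

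**Lemma 3.** *Let $C$ be a subcube with critical set $R$, where $|R|=j\le r$. For every $f$ there is a function $g$ of the coordinates outside $R$, of degree at most $r-j$, such that*
$$\|1_C(f-g)\|\le\|f^{>r}\|+\sqrt{r/v}\,\|f\|.$$

*Proof.* Let $L_R=\prod_{i\in R}(1-E_i)$, an orthogonal projection. Let $g$ be the restriction to $C$ of
$$L_Rf^{\le r}=\sum_{T\supseteq R,\ |T|\le r}f_T.$$
Then $g$ has degree at most $r-j$, and $1_C(f-g)=1_Cf^{>r}+1_C(1-L_R)f^{\le r}$.

A function $u$ supported on $C$ is the product of $1_C$ and a function of the other coordinates. Hence $\|L_Ru\|^2=(1-1/v)^j\|u\|^2$, and so $\|(1-L_R)u\|^2\le(j/v)\|u\|^2$. The operator $(1-L_R)1_C$ thus has norm at most $\sqrt{r/v}$, as does its adjoint $1_C(1-L_R)$. ∎

*Proof of Proposition 4.* Let $J=\operatorname{supp}f$, normalize $\|f\|^2=v^{-r}$, and put
$$\eta=\|f^{>r}\|/\|f\|+\sqrt{r/v}.$$
Fix a sufficiently small absolute constant $\eta_0$, and take $c_1\le\min(\eta_0^2/4,\,c_2/2)$. If $\|f^{>r}\|\ge\eta_0\|f\|/2$, then any subcube of codimension $r$ works with $B=4/\eta_0^2$. We may therefore assume $\eta\le\eta_0$.

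Call a subcube $C$ of codimension at most $r$ *heavy* if $\mu(J\cap C)\ge\frac14v^{-r}$.

**Step 1: a heavy subcube satisfies $\|f1_C\|\ge\|f\|/2$.** Take $g$ from Lemma 3. Since $1_Cg$ has degree at most $r$, we have $\|(f1_C)^{>r}\|\le\eta\|f\|$, and hence $\|(f1_{C^c})^{>r}\|\le2\eta\|f\|$. The support of $f1_{C^c}$ has measure at most $\frac34v^{-r}$. Lemma 2 gives $\|f1_{C^c}\|\le30\eta\|f\|$, which proves the claim.

**Step 2: if $C$ has codimension $j<r$ and $\|f1_C\|\ge\|f\|/2$, then $C$ contains a heavy subcube of codimension $j+1$.**

Put $d=r-j$. Throughout this step, identify $C$ with $\mathcal A^{n-j}$, equipped with its own uniform probability measure. Let $f'$ and $J'$ be the restrictions of $f$ and $J$, and take $g$ from Lemma 3. Then $g$ has degree at most $d$, and
$$\mu(J')\le v^{-d},\qquad\tfrac12v^{-d/2}\le\|f'\|\le v^{-d/2},\qquad\|f'-g\|\le\eta v^{-d/2}.$$

Write $g_{i\to a}$ for the restriction of $g$ to $x_i=a$. We use the Dirichlet form
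$$\mathcal E(u,g)=\sum_T|T|\langle u_T,g_T\rangle=\frac12\sum_i\mathbb E_{a,b}\big\langle u_{i\to a}-u_{i\to b},\ g_{i\to a}-g_{i\to b}\big\rangle,$$
where $a,b$ are independent uniform letters. Lemma 2 at degree $d-1$ gives $\|(f')^{>d-1}\|\ge v^{-d/2}/30$. Therefore $\|g^{=d}\|\ge v^{-d/2}/40$, and
$$\mathcal E(g,g)\ge dv^{-d}/1600.\tag{8}$$

Let $A=\{|g|>\sqrt\eta\}$, and let $\tilde g$ be $g$ clipped to the interval $[-\sqrt\eta,\sqrt\eta]$. Since $f'$ vanishes off $J'$,
$$\mu(A\setminus J')\le\eta v^{-d},\qquad\|\tilde g\|^2\le\eta\,\mu(J')+\|f'-g\|^2\le2\eta v^{-d}.$$
Since $g$ has degree at most $d$,
$$\mathcal E(\tilde g,g)\le d\,\|\tilde g\|\,\|g\|\le3\sqrt\eta\,dv^{-d}.\tag{9}$$

For a triple $(i,a,b)$, put $D=g_{i\to a}-g_{i\to b}$. Let $U\subseteq\mathcal A^{n-j-1}$ be the union of the slices of $A$ at $x_i=a$ and $x_i=b$. Clipping is monotone, so $(\tilde g_{i\to a}-\tilde g_{i\to b})D$ is nonnegative everywhere. Off $U$ it equals $D^2$. Comparing (8) with (9), we find a triple for which $D\ne0$ and
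$$\|D1_{U^c}\|^2\le4800\sqrt\eta\,\|D\|^2\le\|D\|^2/300.$$

The function $D$ has degree at most $d-1$. Thus
$$\|(D1_U)^{>d-1}\|\le\|D1_{U^c}\|<\|D1_U\|/15,$$
and Lemma 2 forces $\mu(U)>\frac34v^{-(d-1)}$. One of the two letters, say $a$, therefore satisfies $\mu(A\cap\{x_i=a\})>\frac38v^{-d}$. Removing $A\setminus J'$ leaves $\mu(J'\cap\{x_i=a\})\ge\frac14v^{-d}$. This says that $C\cap\{x_i=a\}$ is heavy.

**Step 3: the final estimate.** Apply Step 2 to $\mathcal A^n$, and then alternate Steps 1 and 2. This produces a heavy subcube $C$ of codimension $r$. Let $u=f-\kappa1_C$ and $\tau=\|u^{>r}\|=\|f^{>r}\|$.

Apply Lemma 3 to $u$. The resulting $g$ is constant, and $u$ has mean zero on $C$. Hence
$$\|u1_C\|\le\tau+\sqrt{r/v}\,\|u\|.$$
The function $u1_{C^c}=f1_{C^c}$ has support of measure at most $\frac34v^{-r}$, so Lemma 2 gives $\|u1_{C^c}\|\le15(\tau+\|u1_C\|)$. Together these yield
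$$\|u\|\le31\tau+16\sqrt{r/v}\,\|u\|,$$
and therefore $\|u\|\le62\tau$. ∎

## C Full proof of Proposition 1

All implied constants below are absolute, and $c_0$ is taken sufficiently small.

**Step 1: the eigenvalues of $\Phi$.** Changing coordinate $i$ to a uniformly random different letter acts as the operator $(vE_i-1)/w$. Hence $\Phi f_T=\phi(T)f_T$, where
$$\phi(T)=\mathbb E\,(-1/w)^{|I\cap T|}\le\psi(T):=\mathbb E\,w^{-|I\cap T|}.$$
The function $\psi$ is nonincreasing under inclusion. If $Z\subseteq T$ contains each element independently with probability $1/w$, then
$$\psi(T)=\mathbb E\,h(T\setminus Z)\le\mathbb E\,H_{|T|-|Z|}.$$

Put $\sigma=(1+K/w)^{r+1}-1=O(Kr/v)$, so that $\sigma\le1/4$. For $|T|\le r+1$ we have $\mathbb E[K^{|Z|}1_{Z\ne\emptyset}]\le\sigma$. Regularity now gives
$$\phi(T)-H_r\le\begin{cases}-\gamma(1-\sigma)+\gamma\sigma\le-\gamma/2,&|T|>r,\\ \gamma\sigma,&|T|=r,\\ 2\gamma K^j,&|T|=r-j,\ j\ge1.\end{cases}\tag{10}$$
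In the first line, we first pass to a subset of $T$ of size $r+1$.

**Step 2: low degrees contribute little.** Let $u$ be any function with $\mu(\operatorname{supp}u)\le2v^{-r}$. Apply Lemma 1 with $\rho=r/w$ and divide by $\rho^r$. Since $(1+\rho w)/(w+\rho)\le\rho(1+1/r)$, we get
$$\sum_{j=1}^r\rho^{-j}\|u^{=r-j}\|^2\le2e\|u\|^2.$$
Since $K\rho\le1$, it follows that $\sum_{j=1}^rK^j\|u^{=r-j}\|^2\le2eK\rho\|u\|^2$. Combining this with (10) gives
$$\langle u,(\Phi-H_r)u\rangle\le\gamma\Big(\sigma'\|u\|^2-\tfrac12\|u^{>r}\|^2\Big),\tag{11}$$
where $\sigma'=\sigma+4eKr/w$. We may assume $\sigma'\le1/(4B)$.

**Step 3: a competitor is close to a subcube.** Suppose $\Lambda(J)\ge H_r$. Then some nonzero $f$ supported on $J$ has $\langle f,(\Phi-H_r)f\rangle\ge0$. By (11), $\|f^{>r}\|^2\le\|f\|^2/(2B)$.

Proposition 4 gives $f=\kappa1_C+u$, where $C$ is a subcube whose critical set $R$ has size $r$. The function $u$ is supported on $J\cup C$, has mean zero on $C$, and satisfies
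$$\|u\|^2\le B\|u^{>r}\|^2=B\|f^{>r}\|^2\le\tfrac12\|f\|^2.$$
By orthogonality, $\kappa\ne0$ and $\|u\|^2\le\kappa^2v^{-r}$. Applying (11) to $u$ gives
$$\langle u,(\Phi-H_r)u\rangle\le-\frac\gamma{4B}\|u\|^2.\tag{12}$$

**Step 4: the competitor equals the subcube.** Put $\Delta=H_r-h(R)\ge0$. On $C$, the function $(\Phi-H_r)1_C$ is the constant $-\Delta$.

Now let $x\notin C$ disagree with the prescribed characters on $Y\subseteq R$, where $|Y|=j\ge1$. Its perturbation lands in $C$ exactly when $I\cap R=Y$ and all $j$ new letters are correct. Using regularity and $K\le w$, we obtain
$$0\le\Phi1_C(x)\le\frac{h(R\setminus Y)-h(R)}{w^j}\le\frac{\Delta+K^j\gamma}{w^j}\le\frac{\Delta+K\gamma}w.\tag{13}$$

Since $\mu(J)\le\mu(C)$, we have $\mu(J\setminus C)\le\mu(C\setminus J)$. Also $u=-\kappa$ on $C\setminus J$. By Cauchy–Schwarz,
$$|\kappa|\,\|u1_{C^c}\|_1\le|\kappa|\sqrt{\mu(C\setminus J)}\,\|u\|\le\|u\|^2.\tag{14}$$

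Expand the quadratic form at $f=\kappa1_C+u$. The part of the cross term on $C$ vanishes, because $u$ has mean zero there. By (12)–(14),
$$\begin{aligned}0\le\langle f,(\Phi-H_r)f\rangle&\le-\Delta\kappa^2v^{-r}+\frac{2(\Delta+K\gamma)}w\|u\|^2-\frac\gamma{4B}\|u\|^2\\&\le-\frac\Delta2\kappa^2v^{-r}-\frac\gamma{8B}\|u\|^2.\end{aligned}$$
The last line uses $\|u\|^2\le\kappa^2v^{-r}$, $w\ge4$, and $K/w\le1/(16B)$.

Hence $\Delta=0$ and $u=0$. Thus $C\subseteq J$, and comparing measures gives $J=C$, with $h(R)=H_r$. For such a subcube, all three quantities in (1) equal $H_r$. Every other $J$ has $\Lambda(J)<H_r$. ∎
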